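\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\Polya}{P\'{o}lya}
\newcommand{\PG}{\mathrm{PG}}
\newcommand{\Ga}{\mathrm{Ga}}
\newcommand{\IG}{\mathrm{IG}}
\newcommand{\JJ}{J^*}
\newcommand{\mcG}{\mathcal{G}}
\newcommand{\dK}{d_{\mathrm{Kol}}}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator*{\Res}{Res}

\title{Approximating \Polya-Gamma random variates by sums of gammas:
the optimal exponential rate}
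\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
One way to draw approximately from the \Polya-Gamma distribution $\PG(b,z)$ is
to add $N$ independent gamma variates. For fixed $b>0$ and $z$, we show that the
least possible error, in Kolmogorov or total variation distance, is
$e^{-\kappa(b)N}$ up to powers of $N$. The exponent is given explicitly by
complete elliptic integrals; for instance, $\kappa(2)=\pi\sqrt2$. We also find
the exact exponent of the sum that matches $2N$ moments, and show that it is
strictly smaller for every $b$.
\end{abstract}

\tableofcontents

\section{Introduction}

The data augmentation scheme of \citet{psw} replaces each likelihood factor of
the form $(e^{\psi})^{a}/(1+e^{\psi})^{b}$ by a Gaussian kernel in $\psi$, at the
price of one $\PG(b,\psi)$ draw per factor per iteration. \citet{wps} compare
four ways of making that draw. Three of them use rejection and are designed,
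respectively, for integer $b$, for moderate $b\ge1$, and for large $b$. The
fourth applies to all $b>0$: write the variate as an infinite sum of gammas and
keep the first $N=200$ terms. It is never the fastest in their benchmarks, and
its error is at least of order $1/N$. Here we ask how much this fourth method
can gain from a free choice of the $N$ shapes and scales.

Several improvements on truncation are known. \citet{gk} and \citet{zhou}
replace the discarded tail of a gamma series by one more gamma variate.
\citet{hk}, \citet{fhk}, and \citet{fkm} approximate infinitely divisible laws
by means of Pad\'e approximants and Gaussian quadrature. The closest work is
that of \citet{clark}, who treats the exit times of Bessel processes, one of
which is a multiple of $\PG(1,0)$. He proves that the sum of $N$ gammas matching
$2N$ moments has Kolmogorov error $O(q^N)$ for every $q>q_*\approx0.430$, and he
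observes a ratio near $0.06$ numerically. We know of no earlier lower bound for
arbitrary shapes and scales.

We determine the optimal rate. Given $b>0$, define $k\in(0,1)$ and $\kappa(b)$ by
\begin{equation}
\label{eqn:kappa}
\int_0^{\sqrt k}\frac{dt}{\sqrt{1-t^4}}
=\frac{b}{b+2}\int_0^1\frac{dt}{\sqrt{1-t^4}},
\qquad
\kappa(b)=2\pi\,\frac{K(k)}{K(k')},
\end{equation}
where $k'=\sqrt{1-k^2}$ and $K(k)=\int_0^{\pi/2}(1-k^2\sin^2t)^{-1/2}dt$. For
fixed $b$ and $z$, we construct a sum of $N$ gammas whose total variation error
is at most $N^Ce^{-\kappa(b)N}$ (Theorem \ref{thm:upper}). Conversely, every sum
of $N$ gammas has Kolmogorov error at least $N^{-C}e^{-\kappa(b)N}$, even if
negative scales, a shift, and a normal summand are allowed (Theorem
\ref{thm:lower}). The error of moment matching is, again up to powers of $N$,
equal to $e^{-\kappa^\circ(b)N}$, where
\begin{equation}
\label{eqn:kappa0}
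\kappa^\circ(b)=2\arcosh\big((1+b/2)^2\big)
\end{equation}
is strictly less than $\kappa(b)$ (Theorem \ref{thm:moments}). These theorems
also cover the exit times studied by Clark. For those laws the true ratio of his
approximation is $(73-9\sqrt{65})/8\approx0.0550$, and the best possible ratio
is $e^{-\kappa(1)}\approx0.0389$.

The general strategy comes from rational approximation. We use the multipoint
Pad\'e approximants of \citet{gl}, which \citet{hk} also suggest for L\'evy
processes. Extracting a rate from an equilibrium problem with an external field
is the method by which \citet{gr} solved the ``$1/9$'' problem. That a discrete
spectrum imposes an upper constraint on the equilibrium measure is due to
\citet{rakh}; see also \citet{ds}. \citet{idk} approximate essentially the same
function as we do, but on real intervals, in order to design finite difference
grids. The new steps are the reduction of the sampling problem, in both
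directions, to a weighted approximation problem on the imaginary axis, and the
solution of that problem in closed form.

\section{The \Polya-Gamma distribution and sums of gammas}
\label{sec:pg}

Following \citet{wps}, we work with $\JJ(b,z)$, for which
$\PG(b,z)=\frac14\JJ(b,z/2)$. Rescaling changes neither the Kolmogorov distance
$\dK$ nor the total variation distance $\dTV$, and $\dK\le\dTV$. Our arguments
use only the spacing of the rates in the gamma series.

\begin{definition}
\label{def:target}
Fix $b>0$ and a sequence $0<y_1<y_2<\cdots$ with
\begin{equation}
\label{eqn:spacing}
\sup_n|y_n-\pi n|<\infty,\qquad \inf_n\,(y_{n+1}-y_n)>0.
\end{equation}
For $z\ge0$, the target is
\[
X=\sum_{n=1}^\infty\frac{2g_n}{y_n^2+z^2},\qquad
g_n\stackrel{iid}{\sim}\Ga(b,1).
\]
The class $\mcG_N$ consists of all variables
$Y=c_0+cZ+\sum_{j=1}^Nc_j\gamma_j$, where the coefficients are real and
$Z\sim\mathcal N(0,1)$ and $\gamma_j\sim\Ga(\alpha_j,1)$, $\alpha_j>0$, are
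independent.
\end{definition}

When $y_n=\pi(n-\frac12)$, we have $X\sim\JJ(b,z)$ \citep{bpy,wps}. When $b=1$,
$z=0$, and the $y_n$ are the positive zeros of the Bessel function $J_\alpha$,
$\alpha>-1$, the target is the time at which a Bessel process of index $\alpha$
started at $0$ reaches $1$ \citep{kent}. In that case (\ref{eqn:spacing})
follows from McMahon's expansion $y_n=\pi(n+\alpha/2-1/4)+O(1/n)$.

\begin{remark}
\label{remark:z}
The sequence $(y_n^2+z^2)^{1/2}$ also satisfies (\ref{eqn:spacing}). Hence we
may take $z=0$ whenever constants are allowed to depend on $z$.
\end{remark}

Throughout, $N\ge2$ and $\sqrt\lambda$ is the principal root. Constants, which
may change from line to line, depend only on $b$, on $(y_n)$, and on any
constants in the hypotheses of the statement at hand. We write $f\lesssim g$ for
\[
f\le(N+|\lambda|)^C g,
\]
where $\lambda$ is the point at which the two sides are evaluated, or $0$ if
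there is none. We write $f\asymp g$ when $f\lesssim g$ and $g\lesssim f$. For a
random variable $Y$, let $\varphi_Y(\tau)=\mathbb E\,e^{-i\tau Y/2}$. Finally,
put
\[
x_n=-y_n^2,\qquad S(\lambda)=\sum_{n=1}^\infty\frac1{\lambda-x_n}.
\]
In the \Polya-Gamma case $S(\lambda)=\tanh(\sqrt\lambda)/(2\sqrt\lambda)$.

\begin{fact}
\label{fact:cf}
Let $\lambda=z^2+i\tau$.
\begin{enumerate}
\item $\varphi_X'(\tau)=-ibS(\lambda)\varphi_X(\tau)$.
\item $|\varphi_X(\tau)|\asymp\exp(bz-b\re\sqrt\lambda)$, uniformly in $z$.
\item $\Pr(X>t)\le Ce^{-t/C}$, uniformly in $z$.
\item If $Y\in\mcG_N$, then $\varphi_Y'(\tau)=-ibR_Y(i\tau)\varphi_Y(\tau)$,
where $R_Y$ is a ratio of real polynomials of degree at most $N+1$ whose
denominator does not vanish on the imaginary axis.
\end{enumerate}
\end{fact}

\begin{proof}
We have $\varphi_X(\tau)=(G(z^2)/G(\lambda))^b$ with
$G(\lambda)=\prod_n(1+\lambda/y_n^2)$, which gives item 1. For $\re\lambda\ge0$,
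the function $y\mapsto\log|1+\lambda/y^2|$ is nonnegative and nonincreasing, and
its integral over $(0,\infty)$ is $\pi\re\sqrt\lambda$. Comparing sum and
integral by (\ref{eqn:spacing}) yields
$\log|G(\lambda)|=\re\sqrt\lambda+O(\log(2+|\lambda|))$, and so item 2. Item 3
holds because $X$ decreases with $z$ and has an exponential moment when $z=0$.
For item 4, differentiation gives
\[
bR_Y(s)=\frac{c_0}{2}-\frac{c^2s}{4}+\sum_{j=1}^N\frac{\alpha_jc_j}{2+c_js}.
\qedhere
\]
\end{proof}

The next two lemmas say that an error $\varepsilon$ in distribution corresponds
to an error $\varepsilon/|\varphi_X|$ in approximating $S$ by a rational
function.

\begin{lemma}
\label{lemma:to-tv}
Fix $\theta>0$. Let $R(\lambda)=\sum_{j=1}^Nm_j/(\lambda+v_j)$ with $m_j,v_j>0$,
and suppose that
\[
|S(\lambda)-R(\lambda)|\lesssim\exp(b\re\sqrt\lambda-\theta N)
\quad\text{when }\re\lambda=z^2 .
\]
Let $Y=\sum_j2\gamma_j/(v_j+z^2)$ with independent $\gamma_j\sim\Ga(bm_j,1)$.
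Then $\dTV(X,Y)\le N^Ce^{bz-\theta N}$, where $C$ does not depend on $z$.
\end{lemma}

\begin{proof}
Put $\varepsilon=e^{bz-\theta N}$. We will choose a large constant $B$ and then
a larger constant $B'$. The claim is trivial unless $\varepsilon\le N^{-B'}$, so
assume this; in particular $z=O(N)$. With $\lambda=z^2+i\tau$, the quantity
$\re\sqrt\lambda$ increases with $\tau\ge0$, is at most $z+1$ at $\tau=1$, and
is at least $\sqrt{\tau/2}$. Hence the equation
$b\re\sqrt\lambda=\theta N-B\log N$ has a root $\tau_*$ with
$1<\tau_*\le2(\theta N/b)^2$.

Write $\varphi_Y=e^h\varphi_X$, where $h(\tau)=ib\int_0^\tau(S-R)(z^2+it)\,dt$.
On $[0,\tau_*]$,
\[
|h(\tau)|\le N^C\exp(b\re\sqrt\lambda-\theta N)\le N^{C-B}\le1
\]
once $B$ is large. By Fact \ref{fact:cf},
$|\varphi_X-\varphi_Y|\le2|h\varphi_X|\le N^C\varepsilon$ on that interval.

Let $\varphi$ be either $\varphi_X$ or $\varphi_Y$. Since $|h|\le1$, we have
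$|\varphi(1)|\ge N^{-C}$ and $|\varphi(\tau_*)|\le N^{C+B}\varepsilon$. Thus
$|\varphi(\tau_*)|\le\tau_*^{-2}|\varphi(1)|$ once $B'$ is large. Now
$\log|\varphi|$ is a concave function of $\log\tau$, being a sum of terms
$-\frac\alpha2\log(1+c^2\tau^2)$. Consequently
$|\varphi(\tau)|\le(\tau_*/\tau)^2|\varphi(\tau_*)|$ for $\tau\ge\tau_*$.

It follows that $\int|\varphi_X-\varphi_Y|\,d\tau\lesssim\varepsilon$, so the
densities satisfy $\sup|f_X-f_Y|\lesssim\varepsilon$. Finally,
\[
\dTV(X,Y)=\int(f_X-f_Y)_+\le t\sup|f_X-f_Y|+\Pr(X>t),
\]
and we take $t$ to be a large multiple of $N$.
\end{proof}

\begin{lemma}
\label{lemma:from-kol}
Let $z=0$, and fix $\theta>0$ and $0<\delta\le y_1^2/4$. There is a constant $B$
with the following property. Let $Y\in\mcG_N$ and $\dK(X,Y)\le\varepsilon$,
where $\varepsilon\ge e^{-2\theta N}$. Let $I\subset[0,N^3]$ be a closed
interval of length $\delta$, and suppose that
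\[
\eta:=N^B\varepsilon\max_{\tau\in I}\exp(b\re\sqrt{i\tau})\le1 .
\]
Then $|S(i\tau)-R_Y(i\tau)|\le\eta$ for some $\tau\in I$.
\end{lemma}

\begin{proof}
Choose $t=O(N)$ with $\Pr(X>t)\le\varepsilon$, so that
$\Pr(|Y|>t)\le3\varepsilon$. Integration by parts on $[-t,t]$ gives
$|\varphi_X(\tau)-\varphi_Y(\tau)|\le(6+|\tau|t)\varepsilon$. By Fact
\ref{fact:cf}, $|\varphi_Y/\varphi_X-1|\le N^{C-B}\eta\le\frac12$ on $I$ when
$B$ is large. The principal logarithm $h$ of $\varphi_Y/\varphi_X$ therefore has
$|h|\le2N^{C-B}\eta$ on $I$, and $h'(\tau)=ib(S-R_Y)(i\tau)$.

The function $S$ is bounded and analytic on $\re\lambda\ge-y_1^2/2$. So it has a
Taylor polynomial $S_0$ of degree $O(N)$, centered at the midpoint of $iI$, with
$|S-S_0|\le\varepsilon\le N^{-B}\eta$ on $iI$. Let $u(\tau)$ be the real or the
imaginary part of $(S_0-R_Y)(i\tau)$. By the bound on $h$, the integral of $u$
over any subinterval of $I$ has modulus at most $N^{C-B}\eta$. But $u$ is a real
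rational function of degree $O(N)$, so it changes sign $O(N)$ times. Summing
over the intervals of constant sign gives
$\int_I|S-R_Y|(i\tau)\,d\tau\le N^{C-B}\eta$, with $C$ independent of $B$. For
large $B$ this is at most $\delta\eta$.
\end{proof}

\section{An equilibrium problem}
\label{sec:equilibrium}

We must decide where a rational approximation should interpolate $S$ and where it
should have its poles. A measure $\nu$ on the imaginary axis will describe the
former and a measure $\mu$ on the negative axis the latter. Each pole is counted
twice, and there should be no more poles in a region than $S$ itself has. In the
variable $y=\sqrt{-\lambda}$, this caps the density of $\mu$ at $2/\pi$.

\begin{definition}
\label{def:balanced}
Let $\mu(dy)=\rho(y)\,dy/\pi$ be a measure on $(0,\infty)$ and let $\nu$ be a
symmetric, compactly supported measure on $\mathbb R$, each of mass $2$. Put
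\[
p(\lambda)=\int\log|\lambda+y^2|\,\mu(dy),\quad
q(\lambda)=\int\log|\lambda-i\tau|\,\nu(d\tau),\quad U=p-q .
\]
The pair is \emph{balanced} if there is an $a>0$ for which
\begin{enumerate}
\item $\rho=2$ on $(0,a]$, $0<\rho\le2$ on $(a,\infty)$, and
$\rho(y)=O(y^{-2})$;
\item $U\ge0$ on $\mathbb C$, $U(-y^2)=0$ for $y\ge a$, and $U(-y^2)=O(a-y)$ as
$y\uparrow a$.
\end{enumerate}
\end{definition}

\subsection{The solution}

\begin{proposition}
\label{prop:pair}
There is a balanced pair for which $\nu$ is supported on an interval
$[-r^2,r^2]$ and has density at most $C|\tau|^{-1/2}$, and for which
\[
U(\lambda)+b\re\sqrt\lambda\ge\kappa(b)\quad\text{when }\re\lambda\ge0,
\]
with equality on the segment $[-ir^2,ir^2]$.
\end{proposition}

\begin{proof}
We build the gradient of $U$ from a conformal map onto a right isosceles
triangle.

\emph{Step 1: the triangle.} With $k$ as in (\ref{eqn:kappa}), let
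$A=(1+k^2)/(1-k^2)$. On the upper half-plane define the Schwarz--Christoffel map
\[
\Psi(\xi)=-b+c\int_1^\xi(s^2-1)^{-3/4}(s+A)^{-1/2}\,ds .
\]
The integrand is taken positive for $s>1$, and is then positive for $s<-A$ as
well. Choose $c>0$ so that $\Psi(\infty)=0$. The image is a triangle with angles
$\pi/4$, $\pi/4$, and $\pi/2$ at $\Psi(1)$, $\Psi(-1)$, and $\Psi(-A)$. Under
the substitution $t^4=k^2(s-1)/(s+1)$ we have
\[
1-t^4=\frac{2(s+A)}{(A+1)(s+1)},\qquad dt=\frac{t\,ds}{2(s^2-1)},
\]
so $d\Psi$ is a constant multiple of $dt/\sqrt{1-t^4}$. The rays $(1,\infty)$
and $(-\infty,-A)$ correspond to $(0,\sqrt k)$ and $(\sqrt k,1)$. Thus
(\ref{eqn:kappa}) says that $\Psi(-A)=2$, and the vertices are
\[
\Psi(1)=-b,\qquad\Psi(-A)=2,\qquad\Psi(-1)=2+i(b+2).
\]

Let $r>0$, to be fixed in Step 4. The function $\xi=(1+\lambda^2/r^4)^{1/2}$,
with $\im\xi>0$, maps the upper half-plane slit along $(0,ir^2]$ onto the upper
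half-plane. Put $\Omega(\lambda)=\Psi(\xi)$ and $a=r(A^2-1)^{1/4}$. Then
$\Omega$ is bounded, $\Omega=O(1/|\lambda|)$ at infinity, and the boundary
values are as follows.
\[
\begin{array}{lll}
\lambda>0: & \xi>1, & \Omega\in(-b,0);\\
\lambda=i\tau\pm0,\ 0<\tau<r^2: & \xi=\pm(1-\tau^2/r^4)^{1/2},\quad
 & \Omega=-b+\ell_\pm(\tau)e^{i\pi/4};\\
\lambda=-y^2+i0,\ y<a:\quad & -A<\xi<-1, & \re\Omega=2,\ \im\Omega>0;\\
\lambda=-y^2+i0,\ y>a: & \xi<-A, & \Omega\in(0,2).
\end{array}
\]
Here $0<\ell_+<\ell_-<\sqrt2\,(b+2)$. Extend $\Omega$ to the lower half-plane by
reflection in the positive axis.

\emph{Step 2: the measures.} The function
$F(\lambda)=\Omega(\lambda)/(2\sqrt\lambda)$ is analytic off
$(-\infty,0]\cup[-ir^2,ir^2]$. It is $O(|\lambda|^{-1/2})$ at zero and
$O(|\lambda|^{-3/2})$ at infinity. Cauchy's formula recovers it from its jumps:
\begin{equation}
\label{eqn:cauchy}
F(\lambda)=\int\frac{\mu(dy)}{\lambda+y^2}-\int\frac{\nu(d\tau)}{\lambda-i\tau},
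\end{equation}
where
\begin{equation}
\label{eqn:nu}
\rho(y)=\re\Omega(-y^2+i0),\qquad
\nu(d\tau)=\frac{\ell_-(|\tau|)-\ell_+(|\tau|)}{4\pi\sqrt{|\tau|}}\,d\tau,
\quad|\tau|<r^2 .
\end{equation}
These are finite positive measures with the required densities. Their masses
agree, because $\lambda F(\lambda)\to0$ as $\lambda\to+\infty$.

\emph{Step 3: the potential.} The density bounds make $U$ continuous, and by
(\ref{eqn:cauchy}) we have $dU=\re(F\,d\lambda)$ off the cuts. Equality of the
masses gives $U\to0$ as $\lambda\to+\infty$. Integrating along large circles
shows that $U\to0$ uniformly at infinity. On the negative axis,
\[
\frac{d}{dy}U(-y^2)=-\im\Omega(-y^2+i0).
\]
Hence $U(-y^2)$ vanishes for $y\ge a$, is positive for $y<a$, and is $O(a-y)$ as
$y\uparrow a$. Since $U$ is superharmonic off $(-\infty,0]$, the minimum
principle gives $U\ge0$ everywhere.

\emph{Step 4: the constant.} Let $V=U+b\re\sqrt\lambda$, so that
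$dV=\re\big((\Omega+b)\,d\lambda/(2\sqrt\lambda)\big)$. In the first quadrant
both $\Omega+b$ and $\sqrt\lambda$ have argument in $[0,\pi/4]$, so $V$ is
nondecreasing in $\re\lambda$. On the positive imaginary axis their ratio has
argument in $[-\pi/4,0]$, and on the slit the ratio is real. So $V(i\tau)$ is
constant on $[0,r^2]$ and nondecreasing afterwards. By symmetry, $V\ge U(0)$ on
the closed right half-plane, with equality on $[-ir^2,ir^2]$.

On the real axis $|\lambda|^{1/2}=r(\xi^2-1)^{1/4}$. Integrating by parts, and
using $k^2=(A-1)/(A+1)$ in the standard reduction to Legendre form, we find
\begin{align*}
U(0)&=-\int_0^\infty\Omega\;d\sqrt\lambda
=cr\int_1^\infty\frac{ds}{\sqrt{(s^2-1)(s+A)}}=\frac{2cr\,K(k)}{\sqrt{A+1}},\\
\pi\,\mu(0,\infty)&=-\int_a^\infty y\,d\rho(y)
=cr\int_{-\infty}^{-A}\frac{ds}{\sqrt{(s^2-1)|s+A|}}
=\frac{2cr\,K(k')}{\sqrt{A+1}} .
\end{align*}
Choose $r$ so that $\mu$ has mass $2$. Then $U(0)=2\pi K(k)/K(k')=\kappa(b)$.
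\end{proof}

\subsection{From measures to polynomials}

Given any balanced pair, let $\mu_N(dy)=\rho(y/N)\,dy/\pi$ and let $\nu_N$ be
$N$ times the image of $\nu$ under $\tau\mapsto N^2\tau$. Each has mass $2N$.
Their potentials $p_N$ and $q_N$ satisfy
\[
U_N(\lambda):=p_N(\lambda)-q_N(\lambda)=NU(\lambda/N^2).
\]
For a monic polynomial $H$ with zeros $t_j$, write
$[H](\lambda)=\prod_j\max(1,|\lambda-t_j|)$. Always $|H|\le[H]$. If the zeros
are separated by a fixed distance, then only boundedly many lie in any unit
disc. In that case $|H'|\asymp[H]$ at the zeros, and $|H|\asymp[H]$ at points
that stay a fixed distance from them.

\begin{lemma}
\label{lemma:discrepancy}
Let $\sigma$ be a measure on the real or the imaginary axis with density at most
$C\min(|t|^{-1/2},N^C|t|^{-3/2})$. Suppose that the zeros of the monic
polynomial $H$ lie on that axis and have modulus at most $N^C$, and that the
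number of them in any interval $I$ is within $C$ of $\sigma(I)$. Then, on all of
$\mathbb C$,
\[
[H](\lambda)\asymp\exp\int\log|\lambda-t|\,\sigma(dt).
\]
\end{lemma}

\begin{proof}
By the first density bound, replacing $\log$ by $\log_+$ changes the integral by
$O(1)$. By the second, so does discarding $|t|>L$, where $L$ is a large fixed
power of $N+|\lambda|$. On $|t|\le L$, the function $t\mapsto\log_+|\lambda-t|$
has supremum and total variation $O(\log L)$. Integration by parts shows that
its integrals against $\sigma$ and against the counting measure of the zeros
differ by $O(\log L)$.
\end{proof}

Call $T$ a \emph{node polynomial of order $N$} for the pair if it is real and
monic of degree $2N$, its zeros lie on the imaginary axis, and
$T(x_n)\asymp e^{q_N(x_n)}$ for all $n$. For a polynomial $Q$ of degree less
than $N$, put
\[
\|Q\|_T^2=\sum_{n=1}^\infty\frac{|Q(x_n)|^2}{T(x_n)} .
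\]

\begin{lemma}
\label{lemma:christoffel}
Let $T$ be a node polynomial of order $N$ for a balanced pair.
\begin{enumerate}
\item Every polynomial $Q$ of degree less than $N$ satisfies
$|Q(\lambda)|^2\lesssim e^{p_N(\lambda)}\|Q\|_T^2$ on $\mathbb C$.
\item Some real polynomial $P$ of degree $N-1$ satisfies
$|P(\lambda)|^2\gtrsim e^{p_N(\lambda)}\|P\|_T^2$ for $\re\lambda\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $M(y)=\frac12\mu_N(0,y)$ increases from $0$ to $N$ with slope at
most $1/\pi$. Call $n$ \emph{selected} if
$\lceil M(\pi n)\rceil>\lceil M(\pi(n-1))\rceil$. Exactly
$\lceil M(\pi n)\rceil$ of the first $n$ indices are selected, so there are $N$
in all, and they include every $n\le aN/\pi$. Let $n_*$ be the largest. Since
$N-M(y)=O(N^2/y)$, we have $n_*=O(N^2)$. Since $\mu$ has mass $2$, we have
$a<\pi$, and so $n_*\ge N>aN/\pi$.

Let $H$ be the product of $\lambda-x_n$ over the selected $n$. Its zeros are
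separated. By (\ref{eqn:spacing}), Lemma \ref{lemma:discrepancy} applies to $H$
and the image of $\frac12\mu_N$ under $y\mapsto-y^2$. Therefore
\begin{equation}
\label{eqn:H}
[H]^2\asymp e^{p_N},\qquad\frac{[H](x_n)^2}{T(x_n)}\asymp e^{U_N(x_n)} .
\end{equation}
Because $U_N\ge0$, each selected $n$ has $T(x_n)\le N^CH'(x_n)^2$. Lagrange
interpolation now gives item 1:
\[
|Q(\lambda)|\le[H](\lambda)\sum_{n\text{ selected}}\frac{|Q(x_n)|}{|H'(x_n)|}
\le N^C\,[H](\lambda)\,\|Q\|_T .
\]

For item 2, take $P(\lambda)=H(\lambda)/(\lambda-x_{n_*})$. By (\ref{eqn:H}),
$|P|^2\gtrsim e^{p_N}$ on the closed right half-plane, so it suffices to show
that $\|P\|_T^2\le N^C$. The terms with $n\le aN/\pi$ vanish. If
$aN/\pi<n\le n_*$, then $y_n\ge aN-C$, and so $U_N(x_n)=O(1)$ by Definition
\ref{def:balanced}. Each of these $O(N^2)$ terms is thus at most $N^C$, by
(\ref{eqn:H}). If $n>n_*$, then $|P(x_n)|\le|x_n|^{N-1}$ and
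$T(x_n)\ge x_n^{2N}$, so the remaining terms add up to at most $\sum_nx_n^{-2}$.
\end{proof}

\section{A sum-of-gammas sampler with the optimal rate}
\label{sec:upper}

\subsection{The construction}

Gaussian quadrature for the weights $1/T(x_n)$ produces a multipoint Pad\'e
approximant of $S$. Its residues are positive, so it corresponds to a sum of
gammas.

\begin{lemma}
\label{lemma:quadrature}
Let $T$ be a node polynomial of order $N$ for a balanced pair. There are
$m_j,v_j>0$ such that $R(\lambda)=\sum_{j=1}^Nm_j/(\lambda+v_j)$ satisfies
\[
|S(\lambda)-R(\lambda)|\lesssim|T(\lambda)|\,e^{-p_N(\lambda)}
\quad\text{for }\re\lambda\ge0 .
\]
\end{lemma}

\begin{proof}
The positive measure $\sum_n\delta_{x_n}/T(x_n)$ has infinite support and finite
moments up to order $2N-1$. It therefore has an $N$-point Gauss rule, with nodes
$-v_j<x_1$ and weights $w_j>0$. That is, the functional
\[
\Lambda(f)=\sum_n\frac{f(x_n)}{T(x_n)}-\sum_jw_jf(-v_j)
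\]
vanishes on polynomials of degree at most $2N-1$. Put $m_j=w_jT(-v_j)>0$, and
take $P$ from Lemma \ref{lemma:christoffel}. With $\Lambda$ acting on the
variable $x$,
\[
S(\lambda)-R(\lambda)=\Lambda\Big(\frac{T(x)}{\lambda-x}\Big)
=\Lambda\Big(\frac{T(\lambda)P(x)^2}{P(\lambda)^2(\lambda-x)}\Big),
\]
because the two arguments differ by a polynomial of degree at most $2N-1$. Now
$|\lambda-x|\ge y_1^2$ for $x\le x_1$, and the rule is exact for $P^2$. Hence
\[
|S(\lambda)-R(\lambda)|\le\frac{2\,|T(\lambda)|\,\|P\|_T^2}{y_1^2\,|P(\lambda)|^2}
\lesssim|T(\lambda)|\,e^{-p_N(\lambda)}.\qedhere
\]
\end{proof}

In this section and the next we use the pair of Proposition \ref{prop:pair}.
Let $\tau_0=0$, and define $\tau_1<\dots<\tau_N=r^2N^2$ by $\nu_N[0,\tau_j]=j$.
The density of $\nu_N$ is at most $C|\tau|^{-1/2}$, so
$\sqrt{\tau_j}-\sqrt{\tau_{j-1}}\ge1/C$. We may thus fix
$\delta\in(0,y_1^2/4]$, independent of $N$, with
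$\tau_j-\tau_{j-1}\ge2\delta$. For any choice of points
$\tau_j'\in[\tau_j-\delta,\tau_j]$, the polynomial
\begin{equation}
\label{eqn:T}
T(\lambda)=\prod_{j=1}^N\big(\lambda^2+(\tau_j')^2\big)
\end{equation}
has separated zeros, and $[T]\asymp e^{q_N}$ by Lemma \ref{lemma:discrepancy}.
So $T$ is a node polynomial, $|T|\lesssim e^{q_N}$ everywhere, and
$|T'|\asymp e^{q_N}$ at the zeros of $T$. These bounds are uniform in the choice
of the $\tau_j'$.

\begin{theorem}
\label{thm:upper}
Fix $b>0$ and a sequence satisfying (\ref{eqn:spacing}). There is a constant $C$
and, for each $N\ge2$, there are numbers $m_j,v_j>0$, none of them depending on
$z$, such that
\[
Y=\sum_{j=1}^N\frac{2\gamma_j}{v_j+z^2},\qquad
\gamma_j\sim\Ga(bm_j,1)\text{ independent},
\]
satisfies $\dTV(X,Y)\le N^Ce^{bz-\kappa(b)N}$ for all $z\ge0$.
\end{theorem}

\begin{proof}
Apply Lemma \ref{lemma:quadrature} to (\ref{eqn:T}) with $\tau_j'=\tau_j$. By
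Proposition \ref{prop:pair},
\[
|S(\lambda)-R(\lambda)|\lesssim e^{-U_N(\lambda)}
\le\exp\big(b\re\sqrt\lambda-\kappa(b)N\big)
\]
on the whole closed right half-plane. Lemma \ref{lemma:to-tv} finishes the proof.
\end{proof}

Within a Gibbs sampler $z$ changes at every step, so a bound that is uniform in
$z$ is useful. For large $z$ one can switch to the inverse Gaussian law that
\citet{wps} use as their left proposal.

\begin{corollary}
\label{cor:uniform}
Fix $b>0$ and let $X\sim\JJ(b,z)$. Draw $Y$ as in Theorem \ref{thm:upper} when
$z\le\kappa(b)N/(b+2)$, and from $\IG(b/z,b^2)$ otherwise. Then
\[
\sup_{z\ge0}\dTV(X,Y)\le N^C\exp\Big(-\frac{2\kappa(b)N}{b+2}\Big).
\]
\end{corollary}

\begin{proof}
The first range is covered by the theorem. For $z>0$, the series for the density
of $\JJ(b,z)$ \citep[\S2]{wps} can be written as
\[
(1+e^{-2z})^b\sum_{n=0}^\infty(-1)^n\frac{\Gamma(n+b)}{\Gamma(b)\,n!}\,e^{-2nz}\,
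\IG\big(x\,\big|\,(2n+b)/z,\,(2n+b)^2\big).
\]
The first coefficient exceeds one, and the absolute values of the coefficients
add up to $\coth^bz$. So in the second range
$2\dTV(X,Y)\le\coth^bz-1\le Ce^{-2z}$.
\end{proof}

\subsection{Recapitulation}

For $\JJ(b,z)$, the sampler of Theorem \ref{thm:upper} is as follows.
\begin{itemize}
\item Once for each $b$ and $N$:
\begin{enumerate}
\item Find the quantiles $\tau_j$ from (\ref{eqn:nu}) and form
$T(\lambda)=\prod_j(\lambda^2+\tau_j^2)$.
\item Compute the Gauss nodes $-v_j$ and weights $w_j$ for the masses $1/T(x_n)$
at $x_n=-\pi^2(n-\frac12)^2$, and set $m_j=w_jT(-v_j)$.
\end{enumerate}
\item For each draw:
\begin{enumerate}
\item Generate independent $\gamma_j\sim\Ga(bm_j,1)$, $j=1,\dots,N$.
\item Return $\sum_j2\gamma_j/(v_j+z^2)$.
\end{enumerate}
\end{itemize}
The truncated series has the same form, with $m_j=1$ and $v_j=y_j^2$. Only the
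table of constants has changed.

\section{A lower bound for all sums of gammas}
\label{sec:lower}

Testing the error of a rational function against the square of its denominator
gives a sum with no cancellation.

\begin{lemma}
\label{lemma:residue}
Let $T$ be a node polynomial of order $N$. Let $R=P/Q$, where $P$ and $Q$ are
real polynomials of degree less than $N$ and $Q$ does not vanish on the
imaginary axis. Then
\[
\|Q\|_T^2=-\sum_{T(\lambda)=0}\Res_\lambda\frac{(S-R)Q^2}{T}.
\]
\end{lemma}

\begin{proof}
The residues of a rational function that is $O(\lambda^{-2})$ at infinity add up
to zero. So $RQ^2/T=PQ/T$ contributes nothing. For the same reason, the residues
of $Q^2/((\lambda-x_n)T)$ at the zeros of $T$ add up to $-Q(x_n)^2/T(x_n)$. Sum
over $n$, noting that the series for $S$ converges uniformly near those zeros.
\end{proof}

\begin{theorem}
\label{thm:lower}
Fix $b>0$, $z\ge0$, and a sequence satisfying (\ref{eqn:spacing}). There is a
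constant $C$, which may depend on $z$, such that for all $N\ge2$ and all
$Y\in\mcG_N$,
\[
\dK(X,Y)\ge N^{-C}e^{-\kappa(b)N}.
\]
\end{theorem}

\begin{proof}
Write $\kappa=\kappa(b)$, and take $z=0$ by Remark \ref{remark:z}. The classes
$\mcG_N$ are nested, and a shift of the index can be absorbed in $C$. So it
suffices to find a constant $B'$ such that, for large $N$, no $Y\in\mcG_{N-2}$
has
\[
\dK(X,Y)\le\varepsilon:=N^{-B'}e^{-\kappa N}.
\]
Suppose that $Y$ does. The constants $C$ below do not depend on $B'$.

Let $I_j=[\tau_j-\delta,\tau_j]\subset[0,r^2N^2]$. For $\lambda\in iI_j$,
Proposition \ref{prop:pair} gives
\[
b\re\sqrt\lambda=\kappa N-U_N(\lambda)\le\kappa N,
\]
and the left side varies by $O(1)$ over the interval. If $B'\ge B$ and $N$ is
large, Lemma \ref{lemma:from-kol} with $\theta=\kappa$ thus applies to each
$I_j$. It gives points $\tau_j'\in I_j$ with
\begin{equation}
\label{eqn:small}
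|S(\lambda)-R_Y(\lambda)|\le N^{C-B'}e^{-U_N(\lambda)}
\quad\text{at }\lambda=i\tau_j'.
\end{equation}
By conjugation, the same holds at $\lambda=-i\tau_j'$.

Form $T$ from these points as in (\ref{eqn:T}). By Fact \ref{fact:cf},
$R_Y=P/Q$ satisfies the hypotheses of Lemma \ref{lemma:residue}. Combining that
lemma with (\ref{eqn:small}) and Lemma \ref{lemma:christoffel}, we obtain
\begin{align*}
1&\le\sum_{T(\lambda)=0}|S(\lambda)-R_Y(\lambda)|\,
\frac{|Q(\lambda)|^2}{\|Q\|_T^2}\,\frac1{|T'(\lambda)|}\\
&\le N^{C-B'}\sum_{T(\lambda)=0}
e^{-U_N(\lambda)}\,e^{p_N(\lambda)}\,e^{-q_N(\lambda)}
=2N^{1+C-B'} .
\end{align*}
This is false when $B'>C+2$.
\end{proof}

\section{The moment-matching sampler}
\label{sec:moments}

When $z=0$, the first $2N$ cumulants of $X$ correspond to the first $2N$ Taylor
coefficients of $S$. Matching moments thus amounts to placing every
interpolation point at the origin.

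\begin{proposition}
\label{prop:pair0}
There is a balanced pair $(\mu^\circ,\nu^\circ)$ with $\nu^\circ=2\delta_0$. Its
potential $U^\circ$ satisfies
\[
\min_{\tau>0}\big\{U^\circ(i\tau)+b\re\sqrt{i\tau}\big\}=\kappa^\circ(b),
\]
where $\kappa^\circ$ is given by (\ref{eqn:kappa0}). Moreover,
$\kappa^\circ(b)<\kappa(b)$.
\end{proposition}

\begin{proof}
Let $\Omega^\circ(\lambda)=2-2\sqrt{\lambda+4}/\sqrt\lambda$ and
$F^\circ=\Omega^\circ/(2\sqrt\lambda)$. Then
$F^\circ+2/\lambda=O(|\lambda|^{-1/2})$ at zero and
$F^\circ=O(|\lambda|^{-3/2})$ at infinity. On the negative axis,
\[
\Omega^\circ(-y^2+i0)=
\begin{cases}
2+2i\sqrt{4/y^2-1}, & y<2,\\
2-2\sqrt{1-4/y^2}, & y\ge2 .
\end{cases}
\]
Steps 2 and 3 in the proof of Proposition \ref{prop:pair} now produce a balanced
pair with $a=2$, $\rho^\circ(y)=\re\Omega^\circ(-y^2+i0)$, and
$\nu^\circ=2\delta_0$. The one change is that $U^\circ\to+\infty$ at the origin,
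which does not affect the minimum principle. Integrating $F^\circ$ gives
\[
U^\circ(\lambda)+b\re\sqrt\lambda
=2\re\big(\beta\sqrt\lambda-\sqrt{\lambda+4}\big)+4\re u
\]
for $\re\lambda\ge0$, where $\beta=1+b/2$ and $u=\arsinh(2/\sqrt\lambda)$. Along
$\lambda=i\tau$, the derivative of this expression with respect to $\log\tau$ is
$\re(\beta\sqrt\lambda-\sqrt{\lambda+4})$. Also,
\[
\Big(\frac{\re\sqrt{\lambda+4}}{\re\sqrt\lambda}\Big)^2
=\frac{4+\sqrt{16+\tau^2}}{\tau}
=|\sinh u|^2+|\cosh u|^2=\cosh(2\re u),
\]
and this quantity decreases from $\infty$ to $1$. The minimum is therefore
attained where it equals $\beta^2$. The value there is
$4\re u=2\arcosh(\beta^2)$, as claimed.

Now suppose that $\kappa^\circ(b)\ge\kappa(b)$. Let $U$, $\rho$, $\nu$, $a$, and
$r$ belong to the pair of Proposition \ref{prop:pair}, and put $W=U^\circ-U$.
Then $W\ge0$ on $[-ir^2,ir^2]$ by our supposition, and on $(-\infty,-a^2]$
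because $U=0$ there. Elsewhere $W$ is superharmonic, since $\rho^\circ\le2=\rho$
on $(0,a)$, and $W\to0$ at infinity. So $0\le U\le U^\circ$ everywhere.

In particular, $U(w^2)$ and $U^\circ(w^2)$ both vanish at $w=iy$ when $y\ge2$.
Their right derivatives with respect to $\re w$ at such a point are $\rho(y)$ and
$\rho^\circ(y)$, so $\rho(y)\le\rho^\circ(y)$. This also holds for $y<2$, where
$\rho^\circ=2$. The masses being equal, $\mu=\mu^\circ$. But then
\[
0=W(-4)=\int\log|1+i\tau/4|\,\nu(d\tau)>0,
\]
a contradiction.
\end{proof}

\begin{theorem}
\label{thm:moments}
Fix $b>0$, $z\ge0$, and a sequence satisfying (\ref{eqn:spacing}). Let
$Y_N^\circ$ be the sum of $N$ independent gammas with positive scales that has
the same first $2N$ moments as $X$. There is a constant $C$, which may depend on
$z$, such that for all $N\ge2$,
\[
N^{-C}e^{-\kappa^\circ(b)N}\le\dK(X,Y_N^\circ)\le\dTV(X,Y_N^\circ)
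\le N^Ce^{-\kappa^\circ(b)N}.
\]
\end{theorem}

\begin{proof}
Take $z=0$, write $\kappa^\circ=\kappa^\circ(b)$, and use the pair of
Proposition \ref{prop:pair0}. Here $e^{q_N(\lambda)}=|\lambda|^{2N}$, so
$\lambda^{2N}$ is a node polynomial. Lemma \ref{lemma:quadrature} gives an $R$
with $S-R=O(\lambda^{2N})$ at the origin, and the associated sum of gammas
matches $2N$ moments. Its law is the only such law, since the difference of two
such rational functions has a numerator of degree less than $2N$ that vanishes
to order $2N$. On the imaginary axis,
\[
|S-R|\lesssim e^{-U_N^\circ}\le\exp(b\re\sqrt\lambda-\kappa^\circ N),
\]
so the upper bound follows from Lemma \ref{lemma:to-tv}.

Since $S$ is not rational, $\dK(X,Y_N^\circ)>0$, and it suffices to prove the
lower bound for large $N$. Suppose that
$\dK(X,Y_N^\circ)\le N^{-B'}e^{-\kappa^\circ N}$. Let $\tau^\circ$ be the
minimizer in Proposition \ref{prop:pair0}, and let
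$I=[\tau^\circ N^2,\tau^\circ N^2+\delta]$. As $U^\circ$ is smooth near
$i\tau^\circ$, for $\lambda\in iI$ we have
\[
b\re\sqrt\lambda=\kappa^\circ N-U_{N+1}^\circ(\lambda)+O(1)
\le\kappa^\circ N+O(1).
\]
For large $B'$ and $N$, Lemma \ref{lemma:from-kol} gives a $\tau\in I$ such that
$|S-R|\le N^{C-B'}\exp(-U_{N+1}^\circ)$ at $\pm i\tau$.

The polynomial $T(\lambda)=\lambda^{2N}(\lambda^2+\tau^2)$ is a node polynomial
of order $N+1$, and $|T'(\pm i\tau)|=2\tau^{2N+1}\asymp e^{q_{N+1}(i\tau)}$.
Apply Lemma \ref{lemma:residue} to $T$ and $R$. The residue at the origin
vanishes because $S-R=O(\lambda^{2N})$. Bounding the other two residues with
Lemma \ref{lemma:christoffel}, as in the proof of Theorem \ref{thm:lower}, gives
$1\le N^{C-B'}$ with $C$ independent of $B'$. This is false when $B'>C$.
\end{proof}

\section{Comparing the samplers}

We now have three sums of $N$ gammas to compare at fixed $(b,z)$. If $X_N$ is
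the truncated series, then
\[
\dK(X,X_N)\ge\mathbb Ee^{-X_N}-\mathbb Ee^{-X}
=\mathbb Ee^{-X}\Big[\prod_{n>N}\Big(1+\frac2{y_n^2+z^2}\Big)^b-1\Big]
\ge\frac1{CN}.
\]
So truncation needs at least of order $1/\varepsilon$ terms to reach accuracy
$\varepsilon$. By Theorems \ref{thm:upper} and \ref{thm:lower}, the least number
of terms that reaches it, in either distance, is
\[
\frac{\log(1/\varepsilon)}{\kappa(b)}+O\big(\log\log(1/\varepsilon)\big).
\]
By Theorem \ref{thm:moments}, the count for moment matching has
$\kappa^\circ(b)$ in place of $\kappa(b)$. Table \ref{tab:rates} lists both
exponents.

\begin{table}[ht]
\centering
\begin{tabular}{l|ccccccc}
$b$ & 0.01 & 0.1 & 0.5 & 1 & 2 & 4 & 8\\
\hline
optimal, $\kappa(b)$ & 0.862 & 1.423 & 2.429 & 3.247 & 4.443 & 6.080 & 8.127\\
moment matching, $\kappa^\circ(b)$
 & 0.283 & 0.898 & 2.033 & 2.901 & 4.127 & 5.775 & 7.823
\end{tabular}
\caption{\label{tab:rates} The exponents (\ref{eqn:kappa}) and
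(\ref{eqn:kappa0}). They do not depend on $z$ or on the sequence $(y_n)$.}
\end{table}

The substitution $t^2\mapsto(1-t^2)/(1+t^2)$ reverses $[0,1]$ and preserves the
measure $dt/\sqrt{1-t^4}$. Hence replacing $b$ by $4/b$ replaces $k$ by
$(1-k)/(1+k)$, and Landen's transformation gives
\[
\kappa(b)\,\kappa(4/b)=2\pi^2,\qquad\kappa(2)=\pi\sqrt2 .
\]
As $b\to0$, the modulus $k$ is of order $b^2$, and so
\[
\kappa(b)\sim\frac{\pi^2}{2\log(1/b)},\qquad\kappa^\circ(b)\sim2\sqrt{2b}.
\]
In the limit of high accuracy, then, moment matching uses about $12\%$ more
terms than necessary at $b=1$ and about three times as many at $b=0.01$. The
factor is unbounded as $b\to0$. Shapes below one are also the range for which
none of the three rejection samplers of \citet{wps} is designed.

These comparisons are asymptotic in $N$. We have not made the powers of $N$
explicit, nor measured running times. The lower bound concerns the class
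$\mcG_N$ at fixed $(b,z)$, so it does not restrict rejection samplers or
mixtures. We do not claim that the uniform exponent in Corollary
\ref{cor:uniform} is optimal.

\begin{thebibliography}{99}

\bibitem[Biane et~al.(2001)]{bpy}
P.~Biane, J.~Pitman, and M.~Yor. Probability laws related to the Jacobi theta
and Riemann zeta functions, and Brownian excursions. \emph{Bull. Amer. Math.
Soc.}, 38:435--465, 2001.

\bibitem[Clark(2026)]{clark}
S.~P. Clark. Moment-optimal Gamma approximation of Bessel process exit times.
arXiv:2610.19233, 2026.

\bibitem[Dragnev and Saff(1997)]{ds}
P.~D. Dragnev and E.~B. Saff. Constrained energy problems with applications to
orthogonal polynomials of a discrete variable. \emph{J. Anal. Math.},
72:223--259, 1997.

\bibitem[Furman et~al.(2020)]{fhk}
E.~Furman, D.~Hackmann, and A.~Kuznetsov. On log-normal convolutions: an
analytical-numerical method with applications to economic capital determination.
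\emph{Insurance Math. Econom.}, 90:120--134, 2020.

\bibitem[Furman et~al.(2021)]{fkm}
E.~Furman, A.~Kuznetsov, and J.~Miles. Risk aggregation: a general approach via
the class of generalized gamma convolutions. \emph{Variance}, 13(2), 2021.

\bibitem[Glasserman and Kim(2011)]{gk}
P.~Glasserman and K.-K. Kim. Gamma expansion of the Heston stochastic volatility
model. \emph{Finance Stoch.}, 15:267--296, 2011.

\bibitem[Gonchar and L\'opez Lagomasino(1978)]{gl}
A.~A. Gonchar and G.~L\'opez Lagomasino. On Markov's theorem for multipoint
Pad\'e approximants. \emph{Math. USSR-Sb.}, 34:449--459, 1978.

\bibitem[Gonchar and Rakhmanov(1989)]{gr}
A.~A. Gonchar and E.~A. Rakhmanov. Equilibrium distributions and degree of
rational approximation of analytic functions. \emph{Math. USSR-Sb.},
62:305--348, 1989.

\bibitem[Hackmann and Kuznetsov(2016)]{hk}
D.~Hackmann and A.~Kuznetsov. Approximating L\'evy processes with completely
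monotone jumps. \emph{Ann. Appl. Probab.}, 26:328--359, 2016.

\bibitem[Ingerman et~al.(2000)]{idk}
D.~Ingerman, V.~Druskin, and L.~Knizhnerman. Optimal finite difference grids and
rational approximations of the square root. I. Elliptic problems. \emph{Comm.
Pure Appl. Math.}, 53:1039--1066, 2000.

\bibitem[Kent(1980)]{kent}
J.~T. Kent. Eigenvalue expansions for diffusion hitting times. \emph{Z.
Wahrsch. Verw. Gebiete}, 52:309--322, 1980.

\bibitem[Polson et~al.(2013)]{psw}
N.~G. Polson, J.~G. Scott, and J.~Windle. Bayesian inference for logistic models
using \Polya-Gamma latent variables. \emph{J. Amer. Statist. Assoc.},
108:1339--1349, 2013.

\bibitem[Rakhmanov(1996)]{rakh}
E.~A. Rakhmanov. Equilibrium measure and the distribution of zeros of the
extremal polynomials of a discrete variable. \emph{Sb. Math.}, 187:1213--1228,
1996.

\bibitem[Windle et~al.(2014)]{wps}
J.~Windle, N.~G. Polson, and J.~G. Scott. Sampling \Polya-Gamma random variates:
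alternate and approximate techniques. arXiv:1405.0506, 2014.

\bibitem[Zhou(2016)]{zhou}
M.~Zhou. Softplus regressions and convex polytopes. arXiv:1608.06383, 2016.

\end{thebibliography}

\end{document}
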